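# Which Encoders Does the BiGAN Objective Prefer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Risteski and Zhang showed that an encoder which outputs white noise, paired with a generator that memorizes $m$ images, makes the BiGAN objective small. We ask whether a meaningful encoder would have made it smaller. For encoders whose conditional image distributions vary regularly with the code, we compute the asymptotic value of the game against ReLU discriminators, including the leading constant. The relevant parameter is the discriminator's capacity $R$ per memorized image.

(a) For bounded discriminators, if the data has more degrees of freedom than the code, the value depends on neither the encoder nor the data. White noise is then an asymptotically optimal code at every $R$.

(b) For discriminators that are Lipschitz in the image, the value is that of a rate-distortion game. It tends to the autoencoder loss for large $R$. For small $R$ it is $\sigma\sqrt{2R}$ to leading order, where $\sigma^2$ is the mean, over codes, of the largest conditional variance of a Lipschitz feature. This gives optimal encoders a guarantee on downstream tasks. Changing $R$ can also reverse the ranking of two encoders.

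## 1 Introduction

BiGAN (Donahue et al., 2017) and ALI (Dumoulin et al., 2017) train an encoder together with a generator, and the encoder is then used as a feature extractor. Their original analysis assumes an unlimited discriminator. In that case an optimal deterministic encoder and generator invert each other, and Donahue et al. interpret the objective as an $\ell_0$ autoencoder loss.

Limited discriminators behave differently. Arora et al. (2017a) showed that about $p/\epsilon^2$ memorized images suffice to $\epsilon$-fool an ordinary GAN discriminator with $p$ parameters. Arora, Risteski and Zhang (2017b), henceforth ARZ, extended this to BiGAN. Their encoder reads a few noise pixels. Their generator cuts the code space into $m$ blocks and stores one image per block. Later work gave conditions under which small discriminators force distribution learning (Bai et al., 2019), cryptographic obstacles to it (Chen et al., 2022), and estimation error bounds for BiGANs (Liu et al., 2021; Chakraborty and Bartlett, 2024).

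These results do not compare one encoder with another. The white-noise encoder scores at most $\epsilon$, but a meaningful encoder with the same generator budget might score $\epsilon/100$. If so, minimizing the objective would still favor good features. To decide this we need the value of the game as a function of the encoder. Constants matter here, because a constant factor may be all that separates good encoders from bad ones.

This paper determines that value. For the objective studied by ARZ, the encoders tie, and the white-noise construction is asymptotically optimal. For the Wasserstein objective they do not tie, and we identify the loss that the encoder is implicitly minimizing.

The closest earlier formula comes from data structures. Guo and Li (2026), sharpening Pagh and Rodler (2001), show that the memory per key of a membership tester is a KL divergence between two score distributions. The curve in Theorem 1 is that same frontier. We show that ReLU networks attain it against every generator and encoder in our classes. We know of no earlier version of Theorem 2. Other borrowed ideas are credited in Section 3.1.

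## 2 Preliminaries

Images have law $\mu$ on $\mathcal X=[0,1]^d$, and codes have the uniform law $\nu$ on $\mathcal Z=[0,1]^k$. (ARZ use Gaussian codes; we use a cube for compactness.) Distances are Euclidean and information is measured in nats. We fix $d$, $k$ and a constant $\Lambda\ge1$.

**Encoders.** An encoder $E$ is *regular* if there is a random $\Lambda$-Lipschitz map $h:\mathcal Z\to\mathcal X$, independent of $z\sim\nu$, such that $(h(z),z)$ has the law of $(x,E(x))$ for $x\sim\mu$. The randomness in $h$ is the part of the image that the code omits. Write $\mu_z$ for the law of $h(z)$, which is the conditional law of the image given its code. Then $W_1(\mu_z,\mu_{z'})\le\Lambda|z-z'|$.

**Generators.** Cut $\mathcal Z$ into $m=2^{k\ell}$ equal cubes, called *blocks*. A generator is any map $G:\mathcal Z\to\mathcal X$ that is $\Lambda$-Lipschitz on each block. This covers the memorizing construction of ARZ, and also every generator that reads its code to $\ell$ bits per coordinate.

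**Discriminators.** A discriminator $D(x,z)$ is a ReLU network on an arbitrary acyclic graph, with an affine output unit and at most $p$ nonzero weights and biases. Each parameter has $B$ bits, $B$ even, and lies in $2^{-B/2}\{-2^{B-1},\dots,2^{B-1}-1\}$. The *capacity per block* is
$$R=\frac{pB\ln 2}{m}.$$
The objective is
$$\mathcal L(G,E,D)=\mathbb E_{x\sim\mu}\,\phi_0(D(x,E(x)))+\mathbb E_{z\sim\nu}\,\phi_1(D(G(z),z)),$$
and the *value of the encoder* is $V(E)=\inf_G\max_D\mathcal L(G,E,D)$. The choice $\phi_0(t)=t$, $\phi_1(t)=-t$ is called the *linear payoff*. We study two cases.

- **Bounded case, $V_{\rm bd}$.** Here $D$ takes values in $[0,1]$, and $\phi_0,\phi_1$ are continuous on $[0,1]$. This includes the clipped logarithmic loss. The linear payoff is the objective of ARZ, with their bounded score $\phi\circ D$ rescaled to $[0,1]$. Their absolute value is immaterial, since $D\mapsto1-D$ costs $O(1)$ parameters.
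- **Lipschitz case, $V_{\rm Lip}$.** Here $D(\cdot,z)$ is 1-Lipschitz for every $z$, and the payoff is linear.

**Asymptotics.** Throughout,
$$m\to\infty,\qquad \log m=o(B),\qquad B^2=o(p),\qquad R=O(1).$$
This allows $m$ to be proportional to $pB$, or as large as $\exp(p^{0.49})$. All $o(1)$ terms are uniform over regular encoders, so the results also describe minimizers over $E$.

## 3 How the objective ranks encoders

We say that the code is a *bottleneck* if $\mu(g(\mathcal Z))=0$ for every Lipschitz map $g:\mathcal Z\to\mathcal X$. Define
$$\Psi(R)=\sup\Big\{\int\phi_0\,d\alpha+\int\phi_1\,d\beta\ :\ \mathrm{KL}(\beta\|\alpha)\le R\Big\},$$
where $\alpha,\beta$ range over probability measures on $[0,1]$.

**Theorem 1 (Main, bounded discriminators).** *Suppose the code is a bottleneck, and let $E$ be regular.*

1. *$V_{\rm bd}(E)=\Psi(R)+o(1)$.*
2. *For the linear payoff, $V_{\rm bd}(E)=(1+o(1))\Psi(R)$, even if $R\to0$. In that limit $\Psi(R)\sim\sqrt{R/2}$.*

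The Lipschitz case involves three quantities:
$$\Phi_R(E)=\inf_{Y}\ \sup_{U:\ I(U;Y\mid z)\le R}\ \mathbb E\,W_1\big(\mu_z,\ \mathrm{Law}(Y\mid z,U)\big),$$
$$A(E)=\inf_g\mathbb E|x-g(E(x))|,\qquad \sigma(E)^2=\mathbb E_z\sup_{f\ 1\text{-Lipschitz}}\mathrm{Var}_{\mu_z}(f).$$
Here $Y\in\mathcal X$ is jointly distributed with $z\sim\nu$, the variable $U$ is finite-valued and jointly distributed with $(z,Y)$, and $g$ is measurable. Thus $A$ is the autoencoder loss. The supremum in $\sigma^2$ is the *spread constant* of $\mu_z$ (Alon, Boppana and Spencer, 1998).

**Theorem 2 (Main, Lipschitz discriminators).** *Let $E$ be regular.*

1. *$V_{\rm Lip}(E)=\Phi_R(E)+o(1)$.*
2. *$A(E)-\sqrt d\,e^{-R/d}\le\Phi_R(E)\le A(E)$.*
3. *If $R\to0$, then $V_{\rm Lip}(E)=(\sigma(E)+o(1))\sqrt{2R}$.*

In the game defining $\Phi_R$, the generator announces the law from which it will draw its stored images. An otherwise unlimited discriminator may then learn $R$ nats about each draw. Part 1 says that this game has the same value as the one played by finite networks.

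*The noise model.* Following ARZ, let $x=(\tilde x,\tau\eta)$. The content $\tilde x\in[0,1]^{d-k}$ has an atomless law, the noise $\eta\sim\nu$ is independent of it, and $0<\tau\le1$. The encoder $E_{\rm noise}(x)=\eta$ is regular, with $h(z)=(\tilde x,\tau z)$.

In this model the code is always a bottleneck. Indeed, $g(\mathcal Z)$ has finite $k$-dimensional Hausdorff measure, so it meets only countably many planes $\{\tilde x\}\times\mathbb R^k$ in positive measure.

**Corollary 3.** *In the noise model the following hold.*

1. *For the linear payoff, $V_{\rm bd}(E_{\rm noise})=(1+o(1))\inf_E V_{\rm bd}(E)$.*
2. *Suppose $\tilde x=g(s)$, where $s\sim\nu$ and $g$ is injective and $\Lambda$-Lipschitz. Let $R\to0$ and fix $K\ge1$. If $E$ is regular and $V_{\rm Lip}(E)\le K\inf_{E'}V_{\rm Lip}(E')$, then every 1-Lipschitz attribute $f$ satisfies*
$$\mathbb E\big(f(x)-\mathbb E[f(x)\mid E(x)]\big)^2\le K^2\tau^2/\pi^2+o(1).$$

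*Both infima are over regular encoders.*

*Proof.* Part 1 follows from Theorem 1. For part 2, the encoder $E_{\rm true}(x)=s$ is regular, with $h(z)=(g(z),\tau\eta)$. The Poincaré inequality on the unit cube, $\mathrm{Var}(f)\le\pi^{-2}\mathbb E|\nabla f|^2$, gives $\sigma(E_{\rm true})\le\tau/\pi$. Theorem 2(3) then gives $\sigma(E)\le K\tau/\pi+o(1)$. The left side of the claim is at most $\sigma(E)^2$. ∎

So the bounded objective cannot, to leading order, separate white noise from the true latent variable. The Lipschitz objective can when $\tau$ is small, since $\sigma(E_{\rm noise})^2$ is at least the top eigenvalue of the content covariance.

*A reversal.* The Lipschitz objective does not always prefer the more informative of two codes. Let $d=2k$ and $v(z)=(\frac{1+z_1}{2},z_2,\dots,z_k)$, with $z\sim\nu$. Let the content be $v(z)$ with probability $1-q$, and its photographic negative $\mathbf 1-v(z)$ otherwise. The encoder $E_\pm$ that outputs $z$ is regular and retains all but one bit of the content. We have
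$$\sigma(E_\pm)^2\ge \frac{q(1-q)k}{3},\qquad \sigma(E_{\rm noise})^2\le\frac2{\pi^2},$$
$$A(E_\pm)\le\Big(q+\frac\tau2\Big)\sqrt k,\qquad A(E_{\rm noise})\ge\frac{k-1}{4\sqrt k}.$$
The first bound uses the linear feature in direction $2v(z)-\mathbf 1$. The second holds because the content has density at most 2 on the cube. The third uses the decoder $(v(z),\frac\tau2\mathbf 1)$. The fourth holds because $k-1$ content coordinates are uniform and $|\cdot|\ge\|\cdot\|_1/\sqrt k$.

Take $q=\tau=0.01$ and $k=300$. For large $R$, the value of $E_\pm$ is more than 16 times smaller than that of white noise. For $R\to0$, it is more than twice as large.

### 3.1 Proof sketch, Theorems 1 and 2

Complete proofs are in the appendix.

- *Generator.* Fill the blocks independently. For Theorems 1 and 2(3), we use the random generator of ARZ with sharper tail bounds. For Theorem 2(1), the best response has entropy at most about $mR$, so it carries about $R$ nats about a typical block. This argument comes from information-theoretic generalization bounds (Russo and Zou, 2016; Bu et al., 2020).
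- *Discriminator.* Fix a finite list of tests on images. The discriminator reads the block index from $z$ and applies a test selected for that block. Storing good selections is a lossy compression problem, which we solve by random covering (Shannon, 1959) with a decoder that reads one table entry.

When $R\to0$, many blocks must share each stored bit. We group them using four-wise independent signs. Related constructions give square-root correlation with arbitrary functions, up to constant factors (Andreev et al., 1997; De et al., 2010). Compressing the group sums afterwards yields the exact constant.

Finally, almost all $pB$ bits of a ReLU network can serve as a table. This uses a row-and-column layout in the style of Lupanov, together with bit extraction (Bartlett et al., 1998).

## 4 Conclusions

Within the classes studied here, better optimization of the bounded objective cannot eliminate the white-noise solution at leading order, since no encoder improves on it. A Lipschitz constraint in the image does create a preference among encoders. At high capacity the preference is for reconstruction. At low capacity it is for small conditional variance of the worst Lipschitz feature.

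These results concern population optima in fixed dimension, and the error terms may decay slowly. They assume a fixed block partition and encoders that match the prior exactly. They also leave the discriminator's dependence on the code free of any Lipschitz constraint. It remains open how the ranking changes under such a constraint, and whether gradient training follows it.

## A Technical proofs

To prove uniformity, take an arbitrary sequence of regular encoders and pass to a subsequence on which $R\to R_0$. Accuracy parameters such as $\delta$ and $\theta$ are fixed before $m\to\infty$.

A nonzero parameter is specified by its source, target and value. There are therefore at most $N_D=(2^B(p+d+k+1)^2)^p$ discriminators. Put $R'=(1+\ln N_D)/m$. Since $p=O(m)$, we have $\log p=o(B)$, and so $R\le R'=(1+o(1))R$.

A *test* is a nonnegative function on $\mathcal X$ computed by a ReLU network with dyadic rational parameters. It must be $[0,1]$-valued in the bounded case and 1-Lipschitz in the Lipschitz case. Write $\mathbb E_i$ for the average over $z$ in block $i$, and $\mu_z(f)=\int f\,d\mu_z$. Given $G$, let $y_i$ be its value at the center of block $i$, and set
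$$v_i(f)=\mathbb E_i\big[\mu_z(\phi_0\circ f)+\phi_1(f(G(z)))\big].$$
Note that $|G(z)-y_i|=o(1)$ uniformly on block $i$.

A *selector* is a map $j:[m]\to[N]$, with $N$ fixed, computed from the binary digits of its input by a circuit with $O(\log^2m)$ Boolean gates and $O(1)$ look-up gates. Each look-up gate has its own table of $O(1)$-bit entries, and returns the entry at an $O(\log m)$-bit address. The *cost* of the selector is $\ln2$ times the total number of table bits. The implied constants may depend on the accuracy parameters, but not on $m$, $G$ or $E$.

### A.1 Proof of the main claims

The first lemma is proved in Section A.2.

**Lemma A.1 (Realizing a selector).** *Fix tests $f_1,\dots,f_N$ and $\theta<1$. For large $m$, every selector $j$ of cost at most $\theta mR$ satisfies*
$$\max_D\mathcal L(G,E,D)\ge\frac1m\sum_i v_i(f_{j(i)})-O(m^{-2}).$$

Since $R\ge1/m$, this error is $o(\sqrt R)$.

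**Lemma A.2 (Compressing a selector).** *Fix $N,C,\delta$, and let $M\le m$ be large. Let $u_1,\dots,u_M\in[-C,C]^N$, and let $w_1,\dots,w_M,\rho$ be probability vectors on $[N]$. There is a selector $j$ on $[M]$ with*
$$\mathrm{cost}\le\sum_i\mathrm{KL}(w_i\|\rho)+\delta M,\qquad \sum_i u_i(j(i))\ge\sum_i\langle w_i,u_i\rangle-\delta M.$$

*Proof.* Take $\gamma>0$ small, and mix $\rho$ with the uniform vector, giving the latter weight $\gamma$. Each divergence increases by at most $2\gamma$. For $J\sim w_i$, the second moment of $\ln(w_i(J)/\rho(J))$ is now bounded in terms of $N$ and $\gamma$.

Take a large constant $n$, and arrange the indices in $n$ consecutive rows of length $\lfloor M/n\rfloor$. The fewer than $n$ leftover indices affect all sums by $O(1)$, so we ignore them. Let $\bar I$ and $\bar u$ be the averages of $\mathrm{KL}(w_i\|\rho)$ and $\langle w_i,u_i\rangle$.

Shift each row cyclically by an independent uniform offset. The entries $i_1,\dots,i_n$ of any fixed column are then independent and uniform in their rows. Draw $J_r\sim w_{i_r}$ independently. For large $n$, Chebyshev's inequality shows that with probability at least $1-\gamma$,
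$$\sum_r u_{i_r}(J_r)\ge n(\bar u-\gamma)\quad\text{and}\quad\sum_r\ln\frac{w_{i_r}(J_r)}{\rho(J_r)}\le n(\bar I+\gamma).$$
Let $S\subseteq[N]^n$ be the set of words satisfying both inequalities. With probability at least $1-2\gamma$ over the offsets, $S$ has measure at least $1/2$ under $\prod_r w_{i_r}$. In that event $\rho^{\otimes n}(S)\ge\frac12e^{-n(\bar I+\gamma)}$.

Draw a codebook of $2^b$ independent words from $\rho^{\otimes n}$, where $b=\lceil n(\bar I+2\gamma)/\ln2\rceil$. It misses such an $S$ with probability at most $\exp(-e^{n\gamma}/2)\le\gamma$. Hence, for some offsets and some codebook, all but a $3\gamma$ fraction of the columns have a codeword with payoff at least $n(\bar u-\gamma)$.

Store the index of the best codeword for each column. To evaluate $j(i)$, find the row and shifted column of $i$, make one look-up, and consult the constant-size codebook. The arithmetic takes $O(\log^2m)$ gates. The cost is at most $M(\bar I+2\gamma+1/n)$, and the average payoff is at least $\bar u-(1+6C)\gamma$. Choosing $\gamma$ small and then $n$ large proves the lemma. ∎

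**Lemma A.3 (Signs at vanishing rate).** *Let $R\to0$, and fix $C$ and $\theta\in(0,1)$. Suppose $|c_i|\le C$ and $\frac1m\sum_i c_i^2=1$. For large $m$, some selector $\xi:[m]\to\{\pm1\}$ of cost at most $\theta mR$ has $\frac1m\sum_i\xi_ic_i\ge\theta\sqrt{2R}$.*

*Proof.* Fix a small $\lambda>0$. Split $[m]$ into $M=\lceil m/t\rceil$ consecutive groups of size
$$t=\Big\lceil\frac{\lambda^2(1+3\lambda)}{2\theta R}\Big\rceil,$$
the last possibly shorter. Both $t$ and $M$ tend to infinity, because $R\to0$ and $mR\to\infty$.

Let $\varepsilon_i\in\{\pm1\}$ be given by the first bit of the value at $i$ of a random polynomial of degree at most three over $\mathbb F_m$. These signs are uniform and four-wise independent, and each is computable from $i$ with $O(\log^2m)$ gates. For a group $g$, put $S_g=t^{-1/2}\sum_{i\in g}\varepsilon_ic_i$.

Moments up to order four agree with those for independent signs. Thus $\mathbb ES_g^4\le3C^4$, and the variables $S_g^2$ are uncorrelated. By Chebyshev's and Markov's inequalities, we can fix the polynomial so that
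$$\frac1M\sum_gS_g^2=1+o(1),\qquad\frac1M\sum_gS_g^4\le6C^4.$$
Let $\bar S_g$ be $S_g$ clipped to $[-\lambda^{-1/2},\lambda^{-1/2}]$. The average of $\bar S_g^2$ is at least $1-6C^4\lambda-o(1)$. The average of $|S_g-\bar S_g|$ is at most $6C^4\lambda^{3/2}$.

Apply Lemma A.2 with payoffs $u_g(\pm1)=\pm\bar S_g$, probabilities $w_g(\pm1)=(1\pm\lambda\bar S_g)/2$, uniform $\rho$, and $\delta=\lambda^3/2$. A sign with mean $a$ has divergence at most $\frac{a^2}2(1+a^2)$ from the uniform sign. We therefore obtain signs $\zeta_g$ of cost at most
$$M\frac{\lambda^2}2(1+2\lambda+o(1))\le\theta mR,$$
with $\frac1M\sum_g\zeta_gS_g\ge\lambda(1-O(\sqrt\lambda))$.

Set $\xi_i=\varepsilon_i\zeta_g$ for $i\in g$. Then
$$\frac1m\sum_i\xi_ic_i\ge\frac{\lambda(1-O(\sqrt\lambda))}{\sqrt t}\ge(1-O(\sqrt\lambda))\sqrt{2\theta R}.$$
Since $\sqrt\theta>\theta$, a small enough $\lambda$ suffices. ∎

#### Proof of Theorem 1

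The function $\Psi$ is nondecreasing, and it is concave by joint convexity of KL. Pinsker's inequality gives continuity at zero. Hence $\Psi$ is continuous.

For the linear payoff, Pinsker's inequality also gives $\Psi(R)\le\sqrt{R/2}$. Taking $\alpha=\mathrm{Bernoulli}(1/2)$ and $\beta$ Bernoulli shows that $\Psi(R)\sim\sqrt{R/2}$ as $R\to0$, and that $\Psi(R)>0$ for $R>0$.

**Upper bound.** Let $G=h_i$ on block $i$, where the $h_i$ are independent copies of $h$. Fix $D$, and let $\alpha$ be the law of $D(x,E(x))$. The variables $X_i=\mathbb E_i\,\phi_1(D(h_i(z),z))$ are independent. Jensen's inequality and the AM–GM inequality give
$$\mathbb E\,e^{\lambda\sum_iX_i}\le\Big(\int e^{\lambda\phi_1}d\alpha\Big)^m.$$
The Chernoff bound and the standard entropy form of its exponent yield
$$\Pr\Big[\frac1m\sum_iX_i\ge t\Big]\le\exp\Big(-m\inf\Big\{\mathrm{KL}(\beta\|\alpha):\int\phi_1d\beta\ge t\Big\}\Big).$$
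For any $t>\Psi(R')-\int\phi_0\,d\alpha$, the right side is at most $e^{-mR'}<1/N_D$. A union bound gives $V_{\rm bd}(E)\le\Psi(R')$. This proves the upper bounds in both parts.

**Small balls have small conditional mass.** Let $\kappa(r)$ be the supremum of $\mu\{x:\mathrm{dist}(x,g(\mathcal Z))\le r\}$ over $\Lambda$-Lipschitz maps $g:\mathcal Z\to\mathcal X$. Then $\kappa(r)\to0$ as $r\to0$. Otherwise Arzelà–Ascoli would give a limit map whose image has positive measure, contradicting the bottleneck assumption.

Let $h'$ be an independent copy of $h$. Since $h(z)\sim\mu$, we have $\Pr[|h(z)-h'(z)|\le2r]\le\kappa(2r)$. Also, every ball $Q$ of radius $r$ satisfies $\mu_z(Q)^2\le\Pr[|h(z)-h'(z)|\le2r\mid z]$.

Put $\bar\mu_i=\mathbb E_i\mu_z$, and let $Q_i$ be the closed ball of radius $r\sqrt d$ about $y_i$. By Jensen's inequality, given $\delta$ we can choose a power of two $r$, independently of $G$, $E$ and $m$, such that
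$$\frac1m\sum_i\bar\mu_i(Q_i)\le\sqrt{\kappa(2r\sqrt d)}\le\delta.\tag{1}$$

**A finite list of tests.** Take a power of two $T\ge2d/\delta$. Cover $\mathcal X$ by a grid of cubes of side $r$, with an offset uniform in $\frac rT\{0,\dots,T-1\}^d$. The *core* of a cube consists of its points at distance at least $r/T$ from its boundary. Any fixed point lies in a core with probability at least $1-\delta$.

For a cube $q$, let $\chi_q(x)=\min\{1,\frac Tr\mathrm{dist}(x,q^c)\}$. This is a dyadic ReLU function that equals 1 on the core and vanishes outside $q$. For dyadic labels $t_q\in[0,1]$, the function $f=\sum_qt_q\chi_q$ is a test. We index these tests by their offset and labels.

**Lower bound in part 1.** If $R_0=0$, constant discriminators suffice. Otherwise choose $\alpha,\beta$ with $\mathrm{KL}(\beta\|\alpha)<R_0$ and payoff at least $\Psi(R_0)-\delta$. By rounding and data processing, we may take them to be supported on a finite dyadic grid.

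Under $\rho$, let the offset be uniform and the labels independent with law $\alpha$. Under $w_i$, do the same, except that the cube containing $y_i$ gets a label with law $\beta$. Then $\mathrm{KL}(w_i\|\rho)=\mathrm{KL}(\beta\|\alpha)$.

Condition on the offset under $w_i$. If $y_i$ is in a core, then $f(y_i)\sim\beta$. If $x\notin Q_i$ is in a core, then $f(x)\sim\alpha$. By (1) and uniform continuity of the finitely many tests,
$$\frac1m\sum_i\mathbb E_{f\sim w_i}v_i(f)\ge\Psi(R_0)-O(\delta)-o(1).$$
Apply Lemma A.2, with accuracy smaller than both $\delta$ and $R_0-\mathrm{KL}(\beta\|\alpha)$, and then Lemma A.1. Letting $\delta\to0$ proves part 1.

**Lower bound in part 2.** Only $R_0=0$ remains. Give the cubes independent fair labels in $\{0,1\}$. We have $v_i(f)=\bar\mu_i(f)-f(y_i)+o(1)$.

Condition on the offset and on all labels except that of the cube containing $y_i$. If $y_i$ is in a core, then $\bar\mu_i(f)-f(y_i)$ is affine in the remaining label, with slope of magnitude at least $1-\bar\mu_i(Q_i)$. Its conditional second moment is therefore at least $\frac14(1-\bar\mu_i(Q_i))^2$.

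By (1), some test in the list has $\frac1m\sum_iv_i(f)^2\ge\frac14-O(\delta)$. Since $v_i(1-f)=-v_i(f)$, we can normalize these numbers and use Lemma A.3 to select between $f$ and $1-f$. Lemma A.1 gives
$$V_{\rm bd}(E)\ge\big(\theta\sqrt{1/4-O(\delta)}-o(1)\big)\sqrt{2R}.$$
Let $\delta\to0$ and $\theta\to1$. ∎

#### Proof of Theorem 2

Revealing $U$ with probability $\theta$, and erasing it otherwise, shows that
$$\Phi_{\theta R}\ge\theta\,\Phi_R\qquad(0\le\theta\le1).\tag{2}$$
Taking $Y\sim\mu_z$ and using Pinsker's inequality gives $\Phi_R\le\sqrt{dR/2}$. Also $V_{\rm Lip}\ge0$, because $D=0$ is allowed.

**Upper bound in part 1.** Fix a law for $(z,Y)$. Draw independent pairs $(z_i,Y_i)$ from this law conditioned on block $i$, and let $G\equiv Y_i$ on that block. Let $U$ be a best discriminator against $G$, with ties broken in a fixed order. By independence,
$$\sum_iI(U;Y_i\mid z_i)\le\sum_iI(U;z_i,Y_i)\le H(U)\le mR'.$$
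For an independent uniform index $\iota$, the pair $(z,Y)=(z_\iota,Y_\iota)$ has the chosen law. Since $z$ determines $\iota$, we get $I(U;Y\mid z)\le R'$.

The function $f_{U,i}=\mathbb E_i\,U(\cdot,z)$ is 1-Lipschitz, and $\mu_z$ varies by $o(1)$ in $W_1$ within a block. Therefore
$$\mathbb E\max_D\mathcal L=\mathbb E\big[\mu_z(f_{U,\iota})-f_{U,\iota}(Y)\big]+o(1)\le\mathbb E\,W_1\big(\mu_z,\mathrm{Law}(Y\mid z,U)\big)+o(1).$$
The inequality holds because $(z,U)$ determines $f_{U,\iota}$. Taking the infimum over laws gives $V_{\rm Lip}\le\Phi_{R'}+o(1)$. By (2), this is $\Phi_R+o(1)$.

**A finite list of tests.** For every $\delta>0$ there are tests $f_1,\dots,f_N$ such that every 1-Lipschitz $f$ is uniformly within $O(\delta)$ of one of them, up to an additive constant.

To see this, normalize $\min f=0$. Take a polyhedral norm $\|\cdot\|_*$ with dyadic coefficients and $(1-\delta)|x|\le\|x\|_*\le|x|$. Approximate $f$ by $\min_q(a_q+\|x-q\|_*)$, where $q$ runs over a dyadic $\delta$-net of $\mathcal X$, and $a_q$ is $f(q)$ rounded up to a dyadic grid of mesh at most $\delta$.

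Also cut $\mathcal Z$ into a fixed number of equal dyadic cubes of diameter at most $\delta/\Lambda$, called *regions*. For large $m$, each region is a union of blocks. Let $z_c$ be the center of region $c$, and let $P_c$ be the empirical law of the $y_i$ over its blocks. For block $i$ in region $c$ and any 1-Lipschitz $f$,
$$v_i(f)=\mu_{z_c}(f)-f(y_i)+O(\delta).\tag{3}$$

**Lower bound in part 1.** We may assume $R_0>0$. Fix $\theta<1$ and $\delta<(1-\theta)R_0/2$. Given $G$, draw $z\sim\nu$, let $C$ be its region, and draw $Y\sim P_C$, independently of $z$ given $C$.

By (2), some $U$ with $I(U;Y\mid z)\le\theta R$ has payoff at least $\theta\Phi_R-\delta$ in the game defining $\Phi$. Let $J=J(z,U)$ maximize $\mu_z(f_j)-\mathbb E[f_j(Y)\mid z,U]$ over $j$. Kantorovich duality gives
$$\mathbb E\big[\mu_{z_C}(f_J)-f_J(Y)\big]\ge\theta\Phi_R-O(\delta).$$
Since $Y$ and $z$ are independent given $C$,
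$$I(J;Y\mid C)\le I(z,U;Y\mid C)=I(U;Y\mid z)\le\theta R.$$

For block $i$ in region $c$, put $w_i=\mathrm{Law}(J\mid C=c,Y=y_i)$ and $\rho_c=\mathrm{Law}(J\mid C=c)$. The average of $\mathrm{KL}(w_i\|\rho_c)$ over all blocks is exactly $I(J;Y\mid C)$. By (3), the average of $\sum_jw_i(j)v_i(f_j)$ is at least $\theta\Phi_R-O(\delta)$.

Apply Lemma A.2 in each region. The total cost is at most $(\theta R+\delta)m$, which is eventually below $\frac{1+\theta}2mR$. Lemma A.1 gives $V_{\rm Lip}\ge\theta\Phi_R-O(\delta)-o(1)$. Let $\delta\to0$ and then $\theta\to1$.

**Part 2.** Taking $Y=g(z)$ gives $\Phi_R\le A$. For the other direction, cut $\mathcal X$ into $\lfloor e^{R/d}\rfloor^d$ equal cubes, and let $U$ be the cube containing $Y$. Then $H(U)\le R$, and $Y$ is within $\sqrt d\,e^{-R/d}$ of the center of $U$. Hence
$$W_1\big(\mu_z,\mathrm{Law}(Y\mid z,U)\big)\ge\min_y\int|x-y|\,d\mu_z(x)-\sqrt d\,e^{-R/d}.$$
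The first term on the right has mean $A$.

**Upper bound in part 3.** Again let $G=h_i$ on block $i$. For fixed $D$, the variables
$$X_i=\mathbb E_i\big[\mu_z(D(\cdot,z))-D(h_i(z),z)\big]$$
are independent, centered and bounded in absolute value by $\sqrt d$. By Jensen's inequality, their average variance is at most $\sigma^2$. Bernstein's inequality gives
$$\Pr\big[\mathcal L>\sigma\sqrt{2R'}+\sqrt d\,R'\big]\le e^{-mR'}.$$
A union bound over $D$ proves the claim.

**Lower bound in part 3.** It suffices to treat sequences of generators with $\max_D\mathcal L\to0$. A selector that depends only on the region has cost zero. Choosing the best test for each region, Lemma A.1 and (3) show that
$$\operatorname{avg}_cW_1(\mu_{z_c},P_c)\le O(\delta)+o(1).\tag{4}$$

In each region choose a listed test $f_c$ of largest variance under $\mu_{z_c}$. The variance of a 1-Lipschitz function is $O(1)$-Lipschitz in the underlying measure with respect to $W_1$. Consequently
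$$\operatorname{avg}_c\mathrm{Var}_{\mu_{z_c}}(f_c)\ge\sigma^2-O(\delta).$$
The function $(f_c-\mu_{z_c}(f_c))^2$ is $2\sqrt d$-Lipschitz. Writing $c(i)$ for the region of block $i$, (3) and (4) now give
$$s^2:=\frac1m\sum_iv_i(f_{c(i)})^2\ge\sigma^2-O(\delta)-o(1).$$

If $s^2<\delta$, then $\sigma=O(\sqrt\delta)$, and the bound $V_{\rm Lip}\ge0$ suffices. Otherwise the numbers $v_i(f_{c(i)})/s$ are bounded by a constant depending only on $d$ and $\delta$. Use Lemma A.3 to select between $f_{c(i)}$ and $C_0-f_{c(i)}$, where the integer $C_0$ bounds all listed tests. Lemma A.1 gives $\max_D\mathcal L\ge(\theta s-o(1))\sqrt{2R}$. Let $\delta\to0$ and $\theta\to1$. ∎

### A.2 Representability results

*Proof of Lemma A.1.* A Boolean gate on inputs in $\{0,1\}$ is computed exactly with $O(1)$ parameters. A dyadic constant with $O(B)$ digits can be used as a weight or bias at the price of $O(1)$ parameters, by splitting it into pieces. The network has three parts.

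**Reading the block index.** For each coordinate $u$ of $z$, repeat $\ell$ times:
$$b=\min\{1,\max\{0,m^3(u-\tfrac12)\}\},\qquad u\leftarrow2u-b.$$
This gives the first $\ell$ binary digits exactly, unless the coordinate is within $m^{-3}$ of a multiple of $2^{-\ell}$. The exceptional set of codes has measure $O(m^{-2})$. This step and the selector's Boolean gates use $O(\log^2m)=o(p)$ parameters.

**Look-up gates.** Pack the entries of a table into $(B-1)$-bit words, without splitting any entry. Only $O(1)$ bits per word are wasted. If there are $W$ words, arrange them as integers $T_{ab}$ in a square array of side $\lceil\sqrt W\rceil$.

From the address, Boolean gates compute one-hot indicators $e_a$ and $e'_b$ of the required row and column. The required word is
$$2^{B/2}\sum_b\max\Big\{0,\ \sum_a2^{-B/2}T_{ab}\,e_a-2^{B/2-1}(1-e'_b)\Big\}.$$
This expression uses one parameter per stored word.

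For an integer $0\le t<2^{r+1}$, the leading binary digit is $\max\{0,t-2^r+1\}-\max\{0,t-2^r\}$. Subtracting $2^r$ times this digit and repeating recovers all digits with $O(B)$ parameters. A multiplexer then returns the requested entry.

Each look-up gate thus uses $W+O(\sqrt p\log p+B^2)=W+o(p)$ parameters. The tables hold at most $\theta pB$ bits in total, so together they use at most $(\theta+o(1))p$ parameters.

**Applying the test.** For $j\in[N]$, let $a_j(z)\ge0$ be a ReLU unit that, outside the exceptional set, equals 0 if test $j$ is selected and 1 otherwise. With an integer $C_0$ bounding all the tests, put
$$D(x,z)=\max\Big\{0,\ \max_{j\le N}\big(f_j(x)-C_0\,a_j(z)\big)\Big\}.$$
This takes $O(1)$ further parameters, so the total is at most $p$ for large $m$.

For every $z$, including exceptional ones, $D(\cdot,z)$ is $[0,1]$-valued in the bounded case and 1-Lipschitz in the Lipschitz case. So $D$ is admissible. Outside the exceptional set it equals the selected test. The integrand $\mu_z(\phi_0\circ D(\cdot,z))+\phi_1(D(G(z),z))$ is uniformly bounded, so the exceptional set changes the objective by $O(m^{-2})$. ∎
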